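# Lower Bounds for Gradient Clipping in Non-Smooth Non-Convex Stochastic Optimization with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wang and Zhang (2024) use gradient clipping to find $(\delta,\epsilon)$-stationary points of a $G$-Lipschitz function with high probability, when the noise has $p$-th moment at most $\sigma^p$ for some $p\in(1,2]$. They ask whether the clipping level $\tau$ can be made independent of $G$. We study this question for all randomized algorithms that observe only clipped gradients.

Let $\Delta$ be the initial gap, $q$ the failure probability, and $\kappa=\min\{1/q,G/\tau\}$. Assume that $\tau\ge\epsilon$ and that $\kappa$ and $\Delta/(\delta\epsilon)$ exceed a constant. We first show that, up to constants, finitely many queries suffice exactly when $\epsilon\tau^{p-1}\gtrsim\sigma^p\kappa^{2-p}$. At high confidence this reads $\tau\gtrsim\sigma^pG^{2-p}/\epsilon$. We then prove that
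$$\tilde\Omega\Big(\frac{\Delta G^2}{\delta\epsilon^3}\,\kappa^2\big(1+(\sigma/\epsilon)^{\frac p{p-1}}\big)\Big)$$
queries are necessary in high dimension, provided $\log^3(\kappa\Delta/(\delta\epsilon))\lesssim G/\epsilon$. Thus clipping below $G$ gives confidence a polynomial price, and the costs of non-smoothness and noise multiply instead of adding. For Goldstein stationarity and $\log(1/q)\le\Delta/(\delta\epsilon)$, we give an algorithm that matches this bound above the threshold in two regimes: up to constants when $\sigma=0$, and up to logarithms when $\kappa=\mathcal O(1)$.

## 1. Introduction

Gradient clipping is the standard tool for obtaining high-probability guarantees under heavy-tailed noise. Liu et al. (2024) bring it to non-smooth non-convex optimization. They combine it with the online-to-non-convex conversion of Cutkosky et al. (2023) and find a $(\delta,\epsilon)$-stationary point with $\tilde{\mathcal O}(\epsilon^{-\frac{2p-1}{p-1}}\delta^{-1})$ queries, with polylogarithmic dependence on $1/q$. Their method uses each gradient only after clipping it, at a level that grows with the Lipschitz constant $G$.

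For smooth objectives, the clipping level can be chosen without a bound on the gradient (Sadiev et al., 2023; Nguyen et al., 2023). Liu et al. (2024) propose removing this dependence in the non-smooth setting as future work. Existing lower bounds cannot decide whether this is possible, since they either ignore clipping or concern one update rule.

We therefore regard clipping as part of the oracle and let the algorithm process the clipped gradients in any way. Write $\kappa=\min\{1/q,G/\tau\}$, and suppose that $\tau\ge\epsilon$ and that $\kappa$ and $\Delta/(\delta\epsilon)$ exceed a constant. Our contributions are as follows.

- **The smallest usable level.** We determine, up to constants, the level below which no finite number of queries suffices. For $q\le\tau/G$ it is $\sigma^pG^{2-p}/\epsilon$, which depends on $G$ precisely when $p<2$. The hard instance is two-dimensional.
- **The price of confidence.** With exact gradients, the complexity is $\Theta(\kappa^2\Delta G^2/(\delta\epsilon^3))$. At $\tau=\epsilon$ and $q\le\epsilon/G$, the rate $\delta^{-1}\epsilon^{-3}$ becomes $\delta^{-1}\epsilon^{-5}$.
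- **The price of noise.** Even when $\kappa$ is constant, the complexity above the threshold is $\tilde\Theta\big(\frac{\Delta}{\delta\epsilon}\cdot\frac{G^2}{\epsilon^2}\cdot(1+(\sigma/\epsilon)^{\frac p{p-1}})\big)$. With unclipped gradients, the sum of the last two factors suffices in place of their product (Liu, 2026).

The last two statements concern high dimension. They assume $\log^3(\kappa\Delta/(\delta\epsilon))\lesssim G/\epsilon$ and $\log(1/q)\le\Delta/(\delta\epsilon)$. Our lower bounds hold for Goldstein stationarity and hence for the stricter notion of Liu et al. (2024). Our upper bounds are for Goldstein stationarity.

## 2. Related Work

We review earlier work on clipping and on non-smooth non-convex optimization.

### 2.1. Gradient Clipping

Sadiev et al. (2023) and Nguyen et al. (2023) prove high-probability bounds for clipped SGD on smooth objectives with heavy-tailed noise. Closest to our threshold result, Koloskova et al. (2023) show that clipped SGD has a bias of order $\min\{\sigma,\sigma^2/\tau\}$ on smooth objectives with bounded variance. El Bakkali El Kadi et al. (2025) give a lower bound for clipped SGD with fixed parameters. These lower bounds are specific to that method. For $p=2$, our threshold has the same order as that of Koloskova et al. For $p<2$, it contains an additional factor that depends on $G$ and $q$.

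### 2.2. Non-Smooth Non-Convex Optimization

Zhang et al. (2020) establish dimension-free rates for Goldstein stationarity. Cutkosky et al. (2023) obtain the optimal stochastic rate $\delta^{-1}\epsilon^{-3}$. Under heavy tails, Liu (2026) achieves $\mathcal O(G^2\delta^{-1}\epsilon^{-3}+\sigma^{\frac p{p-1}}\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ in expectation without clipping, and proves that the noise term is necessary.

Kornowski (2026) proves an $\Omega(\Delta G^2/(\delta\epsilon^3))$ bound for zero-respecting algorithms with exact values and gradients, when $\epsilon\lesssim\delta G^2/\Delta$. Like his, our instance is a chain of blocks with about $G^2/\epsilon^2$ coordinates each, coupled through a Euclidean norm. Our oracle is weaker, and our bound is polynomially larger and holds for all randomized algorithms.

We also use zero-chains (Carmon et al., 2020) and rarely revealed gradient components (Arjevani et al., 2023). Realizing a distribution of gradients by fine oscillations is a classical idea in the calculus of variations (Kinderlehrer & Pedregal, 1991). The inverse-margin weights in our algorithm resemble those used to learn halfspaces with Massart noise (Chandrasekaran et al., 2024).

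## 3. Main Results

We first fix the model and explain the obstacle, then state the lower bounds and the algorithm.

### 3.1. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B(x,\delta)$ is a closed ball, $p\in(1,2]$, and $r=p/(p-1)$.

**Assumption 3.1.** The objective $F:\mathbb R^d\to\mathbb R$ is differentiable, $\|\nabla F\|\le G$, and $F(0)-\inf F\le\Delta$.

**Assumption 3.2.** A query at $x$ generates a fresh random vector $g$ with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^p\le\sigma^p$.

**Definition 3.3.** A point $x$ is *$(\delta,\epsilon)$-stationary* if the convex hull of $\{\nabla F(y):y\in\mathbb B(x,\delta)\}$ is at distance at most $\epsilon$ from the origin.

This is Goldstein's notion. Liu et al. (2024) also require the points in the combination to average to $x$, so their stationary points are stationary in our sense.

**Definition 3.4.** A *$\tau$-clipped algorithm* is a randomized algorithm that makes adaptive queries, observes only
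$$\operatorname{clip}_\tau(g)=g/\max\{1,\|g\|/\tau\},$$
and outputs a point. It knows all the parameters. We let $N^\star$ be the least $N$ such that, in every dimension, some $\tau$-clipped algorithm with at most $N$ queries outputs a $(\delta,\epsilon)$-stationary point with probability at least $1-q$ on every instance satisfying Assumptions 3.1 and 3.2. If there is no such $N$, then $N^\star=\infty$.

**Remark 1.** The model allows momentum, mini-batches, repeated queries, validation, and any adaptive choice of levels at most $\tau$. It includes the method of Liu et al. (2024), with $\tau$ the larger of its two levels. It excludes access to function values or unclipped norms, and clipping around a nonzero center.

We use the quantities
$$\kappa=\min\Big\{\frac1q,\frac G\tau\Big\},\qquad \Xi=\frac{\sigma^p\kappa^{2-p}}{\epsilon\tau^{p-1}},\qquad \Lambda=\log^3\frac{\kappa\Delta}{\delta\epsilon}.$$

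### 3.2. Motivation

The online-to-non-convex conversion rests on one identity: the change of $F$ along a segment is determined by the mean slope at a random point of it. Clipping rescales each slope by an unknown factor between $\tau/G$ and $1$. If $F$ is smooth, this factor is nearly constant on short segments. If $F$ is only Lipschitz, it can vary at arbitrarily small scales, so a path can appear to descend while $F$ increases.

Our instances exploit this with a periodic profile. The function descends on a fraction of about $1/\kappa$ of each period and slowly climbs back on the rest. The two parts produce the same clipped gradients, but the descending part is not stationary. An algorithm that does not find a safe region elsewhere therefore fails with probability of order $1/\kappa$.

### 3.3. Lower Bounds

When the noise is strong enough, no safe region needs to exist.

**Theorem 3.5.** *Suppose $\tau\ge\epsilon$, $\kappa\ge64$, $\Delta\ge90\delta\epsilon$ and $\Xi\ge1152$. Then $N^\star=\infty$, already for $d=2$.*

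For weaker noise, we hide the safe region at the end of a long chain.

**Theorem 3.6.** *There are constants $c,C>0$, depending only on $p$, such that the following holds. If $\tau\ge\epsilon$, $\kappa\ge C$, $\Delta\ge C\delta\epsilon$ and $G\ge C\Lambda\epsilon$, then for every $\sigma\ge0$,*
$$N^\star\ \ge\ c\,\frac{\Delta G^2}{\delta\epsilon^3}\,\kappa^2\Big(1+\Big(\frac{\sigma}{\Lambda\epsilon}\Big)^r\Big).$$

**Remark 2.** Suppose a finite level $\tau$ is chosen as a function of $(\epsilon,\delta,\Delta,\sigma,p,q)$ alone. For large $G$ we have $\kappa=1/q$. Theorem 3.6 then forces $\Omega(q^{-2}\Delta G^2/(\delta\epsilon^3))$ queries, even without noise. If $p<2$, Theorem 3.5 also forces $\tau\gtrsim(\sigma^p/(\epsilon q^{2-p}))^{1/(p-1)}$. In this sense, the dependence on $G$ cannot be removed while keeping the optimal rate with a polylogarithmic cost of confidence.

### 3.4. Algorithms

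Our algorithm uses an estimate of the gradient that is accurate up to an unknown scale. In one prescribed direction, its one-sided error is smaller by a factor of order $\kappa$. Set $\nu=1/(100\kappa)$.

**Lemma 3.7.** *Suppose $\epsilon\le\tau\le G$ and $\Xi\le1/400$. Given $x$, a vector $u$ with $\|u\|\le1$, and $q'\le1/2$, a procedure $\mathrm{EST}(x,u)$ makes $\mathcal O_p((1+(\kappa\sigma/\epsilon)^r)\log(1/q'))$ clipped queries and returns a vector $h$. With probability at least $1-q'$, we have $\|h\|\le4G/\epsilon$, and some $a\in[\tau/(2G),1]$ satisfies*
$$\|ah-\nabla F(x)/\epsilon\|\le0.1,\qquad \langle\nabla F(x),u\rangle/\epsilon\ge a\langle h,u\rangle-5\nu.\tag{1}$$
*If $\sigma=0$, one query suffices.*

The procedure is described in Appendix A. We use it within the online-to-non-convex conversion, and give small weight to samples that already indicate descent.

**Algorithm 1** Reweighted Online-to-Non-Convex Conversion

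Set $T=\lceil400G^2/(\nu\epsilon^2)\rceil$, $K=\lceil(\Delta/(\delta\epsilon)+\log(4/q))/\nu\rceil$, $\eta=\epsilon^2/(80G^2)$, $q'=q/(4KT)$ and $x=0$.

1. For $k=1,\dots,K$, record $x^k=x$ and set $u_1=0$. Then, for $t=1,\dots,T$:
   - Draw $w_t$ uniformly from the segment joining $x$ and $x-\delta u_t/T$. Set $x\leftarrow x-\delta u_t/T$.
   - Compute $h_t=\mathrm{EST}(w_t,u_t)$ and $z_t=\langle h_t,u_t\rangle$.
   - Set $\alpha_t=1$ if $z_t\le1/4$, and $\alpha_t=\nu/z_t$ otherwise.
   - Set $u_{t+1}=\Pi_{\mathbb B(0,1)}[u_t+\eta\alpha_th_t]$.
2. Call block $k$ *certified* if the convex hull of its vectors $h_1,\dots,h_T$ meets $\mathbb B(0,0.9)$.
3. Return $x^k$ for a certified $k$ if there is one, and for a uniformly random $k$ otherwise.

**Theorem 3.8.** *Suppose $\epsilon\le\tau\le G$, $q\le1/2$ and $\Xi\le1/400$, and let*
$$M=\Big(\frac{\Delta}{\delta\epsilon}+\log\frac1q\Big)\frac{G^2\kappa^2}{\epsilon^2}.$$
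*Under Assumptions 3.1 and 3.2, Algorithm 1 returns a $(\delta,\epsilon)$-stationary point with probability at least $1-q$. It makes $\mathcal O_p\big(M(1+(\kappa\sigma/\epsilon)^r)\log(M/q)\big)$ queries, and $\mathcal O(M)$ queries if $\sigma=0$.*

Theorems 3.5 and 3.8 place the threshold for finite complexity at $\Xi=\Theta(1)$. When $q\le\tau/G$, we have $\Xi=\sigma^pG^{2-p}/(\epsilon\tau)$. Comparing Theorems 3.6 and 3.8 gives the following rates.

**Corollary 3.9.** *Assume the conditions of Theorem 3.6, together with $\Xi\le1/400$ and $\log(1/q)\le\Delta/(\delta\epsilon)$.*

*(a) If $\sigma=0$, then $N^\star=\Theta\big(\frac{\Delta G^2}{\delta\epsilon^3}\min\{1/q,G/\tau\}^2\big)$.*

*(b) If $\kappa=\mathcal O(1)$, then $N^\star=\tilde\Theta\big(\frac{\Delta G^2}{\delta\epsilon^3}(1+(\sigma/\epsilon)^r)\big)$.*

**Remark 3.** Part (b) applies when $\tau$ is a small constant multiple of $G$. For $p=2$ and $\sigma^2=\epsilon\tau/400$, it gives $\tilde\Theta(\Delta G^3/(\delta\epsilon^4))$. On the same instances, the larger clipping level of Liu et al. (2024) yields $\tilde{\mathcal O}(\Delta G^2/(\delta\epsilon^3))$.

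## 4. Theoretical Analysis

We prove the three theorems here. The proofs of Lemmas 4.1 and 4.2 are in Appendix B.

### 4.1. Proof of Theorem 3.5

We begin with two tools that both lower bounds use.

**Templates.** A *template* consists of:

- a $C^1$ function $\Psi$ on $\mathbb R^d$;
- a finite set $\mathcal A$ of labels, where each label $\lambda$ has a distribution $P_\lambda$ on $\mathbb R^d$ with mean $g_\lambda$;
- probability vectors $\mu_x$ on $\mathcal A$, continuous in $x$, such that $\sum_\lambda\mu_x(\lambda)g_\lambda=\nabla\Psi(x)$.

In the *ideal experiment*, the first query at a point $x$ draws an independent label $\lambda\sim\mu_x$, which stays attached to $x$. Each query at $x$ returns a fresh clipped sample from $P_\lambda$.

Call $x$ *bad* if some unit vector $w$ satisfies $\langle g_\lambda,w\rangle\ge2\epsilon$ for every label that has positive probability somewhere in $\mathbb B(x,4\delta/3)$.

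**Lemma 4.1.** *Suppose that $\Psi(0)-\inf\Psi\le\Delta/2$, that all $\|g_\lambda\|\le G/2$, and that each $P_\lambda$ has $p$-th central moment at most $\sigma^p$. Suppose an algorithm with a finite query budget outputs a bad point with probability greater than $q$ in the ideal experiment. Then it fails with probability greater than $q$ on some instance in $\mathbb R^d$ satisfying Assumptions 3.1 and 3.2.*

**A periodic bump.** For $\bar\omega\in(0,3/4]$, consider the function of period $3/\bar\omega$ that equals $1$ on $[-1,1]$, decreases linearly to $0$ at $\pm2$, and vanishes on the rest of the period. Let $\omega$ be its translate by a uniformly random phase. Its mean is $\bar\omega$, and an antiderivative of $\omega-\bar\omega$ has oscillation at most $3$. For each fixed $t$,
$$\Pr\big[\omega\equiv1\text{ on }[t-\tfrac12,t+\tfrac12]\big]=\bar\omega/3.\tag{2}$$

**The instance.** Let $k=\kappa/8\ge8$, $A=k\tau$ and $\rho=8\epsilon/(kA)\le1/8$. A label is a pair $(\varsigma,a)\in\{\pm1\}\times\{1,1/k\}$. Its distribution returns
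$$a\,(4\epsilon,\varsigma A)\ \text{ with probability }1-\rho,\qquad(-A,0)\ \text{ with probability }\rho.$$
Both vectors have norm at least $\tau$, so the clipped distribution does not depend on $a$. Both have norm at most $2A\le G/2$. They are at distance at most $3A$, so the $p$-th central moment is at most
$$2\rho(3A)^p\le144\,\epsilon k^{p-2}\tau^{p-1}\le1152\,\epsilon\kappa^{p-2}\tau^{p-1}\le\sigma^p.$$
The first coordinate of the mean is $4\epsilon a(1-\rho)-8\epsilon/k$. For $a=1$ this is a number $s_+\in[2.5\epsilon,4\epsilon]$. For $a=1/k$ it is $-s_-$, where $s_-\in[4\epsilon/k,\epsilon]$.

Set $\bar\omega=s_-/(s_++s_-)\in[4/(5k),2/7]$. At $x=(x_1,x_2)$, draw $\varsigma$ uniformly, and independently take $a=1$ with probability $\omega(x_1/(3\delta))$. The mean gradient is
$$\big((s_++s_-)(\omega(x_1/(3\delta))-\bar\omega),\ 0\big).$$
This is the gradient of a function $\Psi$ with oscillation at most $45\delta\epsilon\le\Delta/2$.

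In the ideal experiment, the output is independent of the phase. By (2), it is bad with probability at least $\bar\omega/3\ge32/(15\kappa)>q$. We fix a phase for which this probability exceeds $q$ and apply Lemma 4.1. ∎

### 4.2. Proof of Theorem 3.6

We build a template for *maximization* in normalized units, and then flip its sign and rescale it. Its parameters are integers $m$ and $n=2^{h+1}-1$ with $h\ge1$, and probabilities $\nu\le1/2$ and $\rho$. These symbols are local to this subsection. We assume that $\sqrt m/h^3$ exceeds a large absolute constant.

**Step 1: a chain with a small gradient.** Fix a $C^1$ function $\varphi:\mathbb R\to[0,10]$ with $0\le\varphi'\le1$, $\varphi'=1$ on $[-4,4]$, and $\varphi'=0$ outside $[-5,5]$.

**Lemma 4.2.** *There is a $C^1$ function $H:\mathbb R^n\to[0,28n]$ with the following properties.*

*(i) $\nabla H\ge0$ coordinatewise, $\|\nabla H\|=\mathcal O(h^3)$, and $\partial_jH(y)=0$ if $|y_j|\ge n+7$.*

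*(ii) If $\min_jy_j\ge-3$ and $y_n\le3$, then for some $j$ we have $\partial_jH\ge1$ on $\mathbb B(y,1/2)$.*

*(iii) On $\{y_j\le1\}$ we have $H=H^j+\alpha_j\varphi(y_j)$, where $H^j$ and $\alpha_j$ are $C^1$ functions of the other coordinates. Moreover, $0\le\alpha_j\le1$, $\|\nabla\alpha_j\|=\mathcal O(1)$, and $\alpha_j=0$ if $j>1$ and $y_{j-1}\le1$.*

Put $\bar y_j=(-1-y_j)_+$ and define
$$P(y)=\sqrt{1+\|\bar y\|^2},\qquad W=H-P-28n\le0.$$
Then $\nabla W=\nabla H+\bar y/P\ge0$. If $y_n\le0$, there is a unit vector $\gamma\ge0$ such that
$$\langle\nabla W,\gamma\rangle\ge1/2\quad\text{on }\mathbb B(y,1/2).\tag{3}$$
Indeed, if $\|\bar y\|\le2$, this follows from (ii). Otherwise take $\gamma=\bar y/\|\bar y\|$. The inner product is then at least $(\|\bar y\|-\frac12)/\sqrt{1+(\|\bar y\|+\frac12)^2}\ge\frac12$.

**Step 2: hiding the chain.** A point $x\in\mathbb R^d$ consists of:

- a coordinate $t$, with unit vector $e_0$;
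- auxiliary coordinates, with unit vectors $e_1,\dots,e_{n+1}$;
- an array $X$ of *slots* $X_{j,l}\in\mathbb R^m$, for $j\le n+1$ and $l\le D$, where $D$ is chosen in Step 5.

Block $j$ has two secrets, $\pi_j\in\{1,\dots,D\}$ and $\theta_j\in\{\pm1\}^m$. All secrets are independent and uniform. Let $e_{j,i}$ be the $i$-th unit vector of slot $(j,\pi_j)$, and let $u_j=m^{-1/2}\sum_i\theta_{j,i}e_{j,i}$. Viewing slots as subspaces of $\mathbb R^d$, define
$$s=\sqrt{1+\eta^2\|X\|^2},\qquad z_j=\frac{X_{j,\pi_j}}s,\qquad y_j=\langle u_j,z_j\rangle-\tfrac12\sqrt{1+\|z_j\|^2},$$
and $\Phi(x)=s\,W(y_1,\dots,y_n)$. Then $\Phi\le0$ and $\Phi(0)\ge-29n$. Note that
$$\|z_j\|\le\tfrac14\ \Rightarrow\ y_j\in(-1,0),\qquad\quad y_j>0\ \Rightarrow\ \langle u_j,z_j\rangle>\tfrac12\|z_j\|.\tag{4}$$

With $\hat z_j=z_j/\sqrt{1+\|z_j\|^2}$, differentiation gives
$$\nabla\Phi=\sum_{j\le n}\partial_jW\,(u_j-\tfrac12\hat z_j)+E\nabla s,\qquad E=W-\sum_{j\le n}\partial_jW\Big(y_j+\frac1{2\sqrt{1+\|z_j\|^2}}\Big).$$
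The quantity $|E|$ is bounded in terms of $n$ alone. This follows from (i) and the identity $\langle\nabla P,y\rangle-P=(\|\bar y\|_1-1)/P$. We choose $\eta>0$, depending only on $n$, so that $\eta|E|\le0.01$. Since $\|\nabla s\|\le\eta$, we get $\|\nabla\Phi\|=\mathcal O(h^3)$.

The map $X\mapsto X/s$ is $1$-Lipschitz, so $x\mapsto y$ is $\frac32$-Lipschitz. By (3), if $y_n(x)\le0$, there is a unit vector $\gamma\ge0$ with
$$\Big\langle\nabla\Phi,\sum_{j\le n}\gamma_ju_j\Big\rangle\ge0.24\quad\text{on }\mathbb B(x,1/3).\tag{5}$$

**Step 3: the labels.** To generate a label at $x$, draw $\vartheta$ uniformly from $(1/8,1/4)$. Let $J$ be the largest $j\le n+1$ such that $j=1$, or $y_{j-1}>\vartheta$, or $\|z_j\|>\vartheta$.

If $J\le n$, then $y_J\le1/4$, and $y_l\in(-1,0)$ for all $l>J$. By (iii), $W$ is then locally independent of the coordinates after $J$, and so are $H^J$ and $\alpha_J$. For $J=n+1$ we put $H^J=H$, $\alpha_J=0$ and $\partial_JW=0$.

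Write $\mathcal Dv=\sum_{l<J}v_l(u_l-\hat z_l/2)$ and $P_0=(1+\sum_{l<J}\bar y_l^2)^{1/2}$. Then
$$\nabla\Phi=k_0+\sum_{l=1}^4\xi_lk_l+\xi_4u_J,\tag{6}$$
where
$$(k_0,\dots,k_4)=\Big(\mathcal D\nabla H^J,\ \mathcal D\nabla\alpha_J,\ \frac{\mathcal D\bar y}{P_0},\ \frac{\nabla s}\eta,\ -\frac{\hat z_J}2\Big),\qquad\xi=\Big(\varphi(y_J),\ \frac{P_0}P,\ \eta E,\ \partial_JW\Big).$$
The vectors $k_1,\dots,k_4$ and $\xi$ have norm $\mathcal O(1)$, and $\xi_4\in[0,2]$. Given $x$ and $J$, none of these quantities depends on the secrets of later blocks, and **the vectors $k_0,\dots,k_4$ do not depend on $\theta_J$.**

To *round* a vector with mesh $\beta$, replace each coordinate $v$ by $\beta\lfloor v/\beta+U\rfloor$, with a fresh uniform $U\in[0,1)$. This is unbiased. Let $C_1$ be a large absolute integer.

- Let $\tilde\xi$ be $\xi$ rounded with mesh $1/C_1$. It takes $\mathcal O(1)$ values, and $\tilde\xi_4\in[0,2]$.
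- Let $\tilde k$ be $k_0+\sum_l\tilde\xi_lk_l$ rounded with mesh $1/(C_1\sqrt d)$.

By (6), $\tilde k+\tilde\xi_4u_J$ has mean $\nabla\Phi$ and lies within $0.04$ of it. The vector $\tilde k$ is supported on $X$, has norm $\mathcal O(h^3)$, and satisfies $|\langle\tilde k,e_{J,i}\rangle|\le2$ for all $i$.

Next, draw $i\in\{1,\dots,m\}$ and $\varsigma\in\{\pm1\}$ uniformly. Put $a_0=\nu/(100(1-\nu))$, and let $\omega$ be the periodic bump with $\bar\omega=a_0/(1-a_0)$. The label is of one of two types.

- With probability $\nu$ it is *rare*, and
$$a=1+\varsigma\theta_{J,i}\tilde\xi_4/4,\qquad b=\tilde k+(\tilde\xi_4-4\varsigma\theta_{J,i})e_J-e_0/10.$$
- Otherwise it is *common*. Then $b=5e_0$, and $a=1$ with probability $\omega(t)$, while $a=a_0$ with the remaining probability.

The label is $\lambda=(J,i,\varsigma,a,b)$. A sample from $P_\lambda$ is
$$a\big(4\varsigma\sqrt m\,e_{J,i}+Bb/\rho\big),\qquad B\sim\mathrm{Bernoulli}(\rho),\tag{7}$$
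so $g_\lambda=a(4\varsigma\sqrt m\,e_{J,i}+b)$.

There are finitely many labels. For each $x$ and almost every value of the underlying random variables, the label is constant near $x$. By dominated convergence, $\mu_x$ is continuous in $x$.

**Step 4: properties of the template.**

*The mean.* For rare labels, $\mathbb E_\varsigma[a]=1$ and $\mathbb E_\varsigma[4\varsigma a]=\theta_{J,i}\tilde\xi_4$. Hence their $e_J$ component has mean zero, and their mean gradient is $\nabla\Phi-e_0/10$. Including the common labels gives
$$\mathbb Eg_\lambda=\nu\nabla\Phi+5(1-\nu)(1-a_0)(\omega(t)-\bar\omega)e_0.$$
This is $\nabla\Psi$ for a function $\Psi$ with $\sup\Psi-\Psi(0)\le29\nu n+15$.

*Sizes.* We have $\|g_\lambda\|\le7\sqrt m$. The $p$-th central moment of (7) is at most $\mathcal O(h^3)^p\rho^{1-p}$, and it is zero if $\rho=1$.

Every sample has norm at least $\nu\sqrt m/25$. For a common label, or if $B=0$, the norm is at least $4a_0\sqrt m$. For a rare label with $B=1$, the coordinates $e_{J,i}$ and $e_0$ show that it is at least
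$$\tfrac12\max\{4\sqrt m-2/\rho,\ 1/(10\rho)\}\ge2\sqrt m/21.$$

*A common ascent direction.* Suppose that $y_n(x)\le0$ and $\omega\equiv1$ on $[t-\frac12,t+\frac12]$. Take $\gamma$ from (5), put $\gamma_{n+1}=0$, and let
$$w=e_0+\sum_{j\le n}\gamma_j(u_j+e_j),\qquad\|w\|=\sqrt3.$$
Consider any label that can occur in $\mathbb B(x,1/3)$. If it is common, then $a=1$ and $\langle g_\lambda,w\rangle=4\varsigma\theta_{J,i}\gamma_J+5\ge1$. If it is rare, the terms $\pm4\varsigma\theta_{J,i}\gamma_J$ cancel, and
$$\langle g_\lambda,w\rangle=a\Big(\Big\langle\tilde k+\tilde\xi_4u_J,\sum_j\gamma_ju_j\Big\rangle-0.1\Big)\ge\tfrac12(0.24-0.04-0.1).$$
In both cases,
$$\langle g_\lambda,w/\|w\|\rangle\ge1/40.\tag{8}$$

**Step 5: progress is slow.**

**Lemma 4.3.** *There is an absolute constant $c_0>0$ with the following property. Suppose $N\le c_0nm/(\nu\rho)$, $n(N+1)e^{-m/16}\le1/8$, and $D$ is large enough. Consider an $N$-query algorithm in the ideal experiment that observes only the directions of the samples (7). Then its run and the secrets are jointly independent of the phase of $\omega$, and its output satisfies $y_n\le0$ with probability at least $1/2$.*

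*Proof.* The phase affects only $a$, which does not affect the direction. This proves the first claim.

Call a round *informative* if its label is rare, $B=1$, and no earlier round at the same point had $B=1$. When $B=0$, the answer is $\varsigma e_{J,i}$ for both types of label. So the type of a point is independent of the run until the first round with $B=1$ at that point. The expected number of informative rounds is therefore at most $\nu\rho N$.

Now fix all randomness other than the secrets. The random variables of Step 3 are indexed by rounds, and a repeated point reuses those of its first round, except for $B$. Treat the output as query $N+1$. Let $T_j$ be the first round whose query has $y_j>0$, with $T_j=\infty$ if there is none, and put $T_0=1$.

*Blocks are reached in order.* For $j\le n$, let $R_j$ be the modified run in which the oracle acts as though $z_l=0$ for all $l>j$. We stop $R_j$ at its first query with $y_j>0$. Before that query we have $J\le j$, so $R_j$ depends only on the secrets of blocks $1,\dots,j$.

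Any query has at most $64/\eta^2$ slots of norm greater than $s/8$. Let $\mathcal E$ be the event that no query of any $R_j$ has $\|z_l\|>1/8$ for some $l>j$. For large $D$,
$$\Pr[\mathcal E^c]\le\frac{64n^2(N+1)}{\eta^2D}\le\frac18.$$
On $\mathcal E$, induction over rounds shows that the true run agrees with $R_j$ up to and including the query of round $T_j$. By (4), $T_n<\infty$ then implies $T_1<\dots<T_n$.

*Each block takes many informative rounds.* Fix all secrets except $\theta_j$. On $\mathcal E$, the history before round $T_{j-1}$ is that of $R_{j-1}$ (it is empty for $j=1$), which does not depend on $\theta_j$.

During rounds $T_{j-1},\dots,T_j-1$ we have $J\le j$, and $J$ can be computed without $\theta_j$. By Step 3, each answer is determined by the fixed data and the earlier history, except in informative rounds with $J=j$. In such a round it is determined once we also supply the message $(\tilde\xi,\theta_{j,i})$. This message takes at most $A$ values, for an absolute constant $A\ge2$.

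Suppose these rounds include at most $m/(16\log A)$ informative ones. Enumerating the possible messages shows that the query of round $T_j$ belongs to a set of at most $(N+1)e^{m/16}$ points, and this set does not depend on $\theta_j$. By (4) and Hoeffding's inequality, each fixed point has $y_j>0$ with probability at most $e^{-m/8}$. Summing over these points and over $j$ gives probability at most $n(N+1)e^{-m/16}\le1/8$.

Thus, outside an event of probability at most $1/4$, the event $T_n<\infty$ requires at least $nm/(16\log A)$ informative rounds. For $c_0=1/(64\log A)$, Markov's inequality bounds the probability of this by $1/4$. ∎

**Step 6: rescaling.** Multiply lengths by $4\delta$ and gradients by $-80\epsilon$. For a large absolute constant $C_2$, choose
$$m=\Big\lfloor\Big(\frac G{1120\epsilon}\Big)^2\Big\rfloor,\qquad\nu=\frac{700}\kappa,\qquad\rho=\min\Big\{1,\Big(\frac{C_2\Lambda\epsilon}\sigma\Big)^r\Big\},$$
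with $\rho=1$ if $\sigma=0$. Let $n=2^{h+1}-1$ be the largest such integer with $320\delta\epsilon(29\nu n+15)\le\Delta/2$.

Then $n=\Theta(\kappa\Delta/(\delta\epsilon))$ and $h^3=\mathcal O(\Lambda)$. For large $C$, the standing assumptions on $h$, $m$ and $\nu$ hold. Step 4 gives the gap, gradient and moment conditions of Lemma 4.1. Every sample has norm at least
$$80\epsilon\nu\sqrt m/25\ge\nu G/700\ge\tau,$$
so clipping reveals only its direction.

By Theorem 3.5 we may assume $\Xi<1152$, which gives $1/\rho=\mathcal O_p(G/\epsilon)$. We also have $1/\nu\le G/\epsilon$. Hence $N=\lfloor c_0nm/(\nu\rho)\rfloor$ satisfies $n(N+1)e^{-m/16}\le1/8$ for large $C$.

By Lemma 4.3, (2) and (8), any $N$-query algorithm outputs a bad point with probability at least $\bar\omega/6\ge\nu/600>q$. We fix secrets and a phase for which this probability exceeds $q$. Lemma 4.1 then gives $N^\star>c_0nm/(\nu\rho)$, which is the claimed bound. ∎

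### 4.3. Proof of Theorem 3.8

We return to the notation of Algorithm 1. With probability at least $1-q/4$, the conclusion of Lemma 3.7 holds in all $KT$ calls. We work on this event.

Fix a block, and let $S=\frac1{\epsilon T}\sum_t\langle\nabla F(w_t),u_t\rangle$. For a unit vector $u^*$, put $R_t=\alpha_t(\langle h_t,u^*\rangle-z_t-0.1)$. The regret bound of online gradient descent (Zinkevich, 2003) is
$$\sum_t\alpha_t\langle h_t,u^*-u_t\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\alpha_t^2\|h_t\|^2.$$
Since $\alpha_t\le1$ and $\eta\|h_t\|^2/2\le0.1$, it gives
$$\sum_tR_t\le40G^2/\epsilon^2\le\nu T/10.\tag{9}$$

*Uncertified blocks.* Here we can choose $u^*$ with $\langle h_t,u^*\rangle\ge0.9$ for all $t$.

- If $z_t\le1/4$, then $R_t\ge0.8-z_t$, so $a_tz_t+R_t\ge0.55$.
- If $z_t>1/4$, then $R_t\ge-\nu$, so $a_tz_t+R_t\ge\tau/(8G)-\nu$.

Summing and using (1) and (9), we obtain
$$S\ge\tau/(8G)-7\nu.\tag{10}$$

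*Non-stationary blocks.* Suppose $x^k$ is not $(\delta,\epsilon)$-stationary. All $w_t$ lie in $\mathbb B(x^k,\delta)$, so some unit vector $u^*$ satisfies $\langle\nabla F(w_t),u^*\rangle>\epsilon$ for all $t$. By (1), $\langle h_t,u^*\rangle>0.9/a_t\ge0.9$. In particular, the block is not certified.

- If $z_t\le1/4$, then $a_tz_t+R_t/\nu\ge(a_tz_t+R_t)+R_t\ge1.1$.
- If $z_t>1/4$, then
$$a_tz_t+\frac{R_t}\nu\ge a_tz_t+\frac{0.8}{a_tz_t}-1\ge0.78.$$

Therefore
$$S\ge0.78-0.1-5\nu\ge1/2.\tag{11}$$

*Total descent.* The decrease of $F$ in a step equals $\delta/T$ times the conditional mean of $\langle\nabla F(w_t),u_t\rangle$, and this variable lies in $[-G,G]$. By the Hoeffding–Azuma inequality, outside a further event of probability $q/4$, the average $\bar S$ over all blocks satisfies
$$\bar S\le\frac\Delta{K\delta\epsilon}+\frac G\epsilon\sqrt{\frac{2\log(4/q)}{KT}}\le2\nu.$$

If some block is certified, the output is stationary. Suppose none is. If $\kappa=G/\tau$, then (10) gives $\bar S\ge5.5\nu$, a contradiction. Otherwise $\kappa=1/q$. By (10) and (11), the fraction $f$ of non-stationary blocks satisfies $f/2-7\nu\le2\nu$, so $f\le0.18q$.

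The total failure probability is at most $q/4+q/4+0.18q<q$. Finally, $KT=\mathcal O(M)$, and Lemma 3.7 gives the query count. ∎

## 5. Conclusion and Future Work

Clipping below the Lipschitz constant discards information that a non-smooth non-convex method needs. Under the conditions of Section 3, we located the level at which the problem becomes unsolvable, and we showed that confidence and noise both carry a polynomial price above it.

Two questions remain open. When the noise is substantial and $\kappa$ is also large, our bounds differ by a factor of up to $\kappa^r$, apart from logarithms. We also do not know whether our upper bounds hold for the centered stationarity notion of Liu et al. (2024).

## A. Properties of Clipped Gradients

We prove Lemma 3.7. The idea is to bound the clipping bias by a quantity that can be estimated from clipped samples.

Let $v=\nabla F(x)$, and let $\hat g,\hat g'$ be independent clipped samples at $x$. Define
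$$\lambda(g)=\max\{1,\|g\|/\tau\},\qquad\lambda_0=\lambda(v),\qquad\bar\lambda=\mathbb E\lambda(g),\qquad b=\frac\sigma\tau\big(\mathbb E\|\hat g-\hat g'\|^r\big)^{1/r}.$$
The assumptions imply $\sigma\le\tau$. Since $\lambda(\cdot)$ is $1/\tau$-Lipschitz, $1\le\bar\lambda\le2\lambda_0\le2G/\tau$.

**The bias.** We have $g=\lambda(g)\hat g$. By the inequalities of Hölder and Jensen,
$$\|v-\bar\lambda\,\mathbb E\hat g\|=\big\|\mathbb E[(\lambda(g)-\lambda_0)(\hat g-\mathbb E\hat g)]\big\|\le b.\tag{12}$$
The vector $\lambda_0\hat g-v=(g-v)+(\lambda_0-\lambda(g))\hat g$ has norm at most $2\|g-v\|$. Hence $\mathbb E\|\hat g-\hat g'\|^p\le(4\sigma/\lambda_0)^p$. Combining this with $\|\hat g-\hat g'\|\le2\tau$ gives
$$b\le4\sigma^p(\lambda_0\tau)^{1-p}\le0.01\,\epsilon\,\kappa^{p-2}\lambda_0^{1-p}.\tag{13}$$

**Estimating the mean.** Put $\gamma=\nu\epsilon$. By symmetrization and the inequality $\|\cdot\|_2\le\|\cdot\|_p$, an average of $l$ clipped samples has $p$-th central moment at most $l^{1-p}(4\sigma/\lambda_0)^p$. For some $l=\mathcal O_p(1+(\sigma/\gamma)^r)$, it is therefore within $\gamma/(6\lambda_0)$ of $\mathbb E\hat g$ with probability at least $3/4$.

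Take $\mathcal O(\log(1/q'))$ such averages. Let $\hat\mu$ be the one that is the center of the smallest ball containing more than half of them (Hsu & Sabato, 2014). With probability at least $1-q'/2$, more than half of the averages are accurate in the above sense. The triangle inequality then gives
$$\bar\lambda\|\hat\mu-\mathbb E\hat g\|\le\gamma.\tag{14}$$

**Estimating the bias bound.** The variable $(\sigma\|\hat g-\hat g'\|/\tau)^r$ lies in $[0,(2\sigma)^r]$ and has mean $b^r$. Let $Y$ be the average of $\mathcal O_p((1+(\sigma/\gamma)^r)\log(1/q'))$ copies. By Bernstein's inequality, $|Y-b^r|\le(b^r+\gamma^r)/2$ with probability at least $1-q'/2$. In that case $b-\gamma\le(2Y)^{1/r}\le2b+\gamma$. So $\beta=((2Y)^{1/r}-3\gamma)_+$ satisfies
$$b-4\gamma\le\beta\le2(b-\gamma)_+.\tag{15}$$

**The output.** With the convention $u/\|u\|=0$ for $u=0$, the procedure returns
$$h=\frac{2G}{\tau\epsilon}\Big(\hat\mu-\beta\frac u{\|u\|}\Big).$$
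We verify (1) with $a=\bar\lambda\tau/(2G)$.

If $\lambda_0\ge\kappa$, then (13) gives $b\le\gamma$, so $\beta=0$. Otherwise, $\bar\lambda\beta\le4\lambda_0b\le0.04\epsilon$. In both cases $\|h\|\le4G/\epsilon$, and
$$\|\epsilon ah-v\|\le\gamma+b+\bar\lambda\beta\le0.1\epsilon.$$
Moreover, (12), (14), (15) and $\bar\lambda\ge1$ give
$$\langle v,u\rangle\ge\bar\lambda\langle\hat\mu,u\rangle-(\beta+5\gamma)\|u\|\ge\epsilon a\langle h,u\rangle-5\gamma.$$
This proves (1). If $\sigma=0$, we take $\hat\mu=\hat g$ and $\beta=0$. ∎

## B. Omitted Proofs in Section 4

### B.1. Proof for Lemma 4.1

For small $\iota>0$, we construct a random instance. We then show that the run on it converges to the ideal experiment as $\iota\to0$.

**One cube.** Take a grid of cubes of side $l\le\iota/\sqrt d$ with a uniformly random offset. Let $Q$ be a cube that meets $\mathbb B(0,1/\iota)$, and let $x_Q$ be its center. Put $M=\lceil1/\iota\rceil$ and $\beta=l^2/(M+|\mathcal A|)$. Independently for each cube, draw independent uniform variables $U_\lambda\in[0,1)$ and $I\in\{1,\dots,M\}$. Define
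$$N_x(t)=\sum_{\lambda:\,\mu_{x_Q}(\lambda)>0}\Big\lfloor\frac{\mu_{x_Q}(\lambda)}\beta\big(t-\langle g_\lambda,x-x_Q\rangle\big)+U_\lambda\Big\rfloor,$$
$$A_Q(x)=\Psi(x_Q)+\min\{t:N_x(t)\ge I\}.$$
This function has three properties.

1. The sum $N_x(t)$ is within $|\mathcal A|$ of $(t-\langle\nabla\Psi(x_Q),x-x_Q\rangle)/\beta$. So $A_Q$ is within $l^2$ of the linearization of $\Psi$ at $x_Q$.

2. The jump times of term $\lambda$ are affine functions of $x$ with gradient $g_\lambda$. The function $A_Q-\Psi(x_Q)$ is Lipschitz and equals one of these jump times at every point. So $A_Q$ is piecewise affine, with gradients among the $g_\lambda$ for which $\mu_{x_Q}(\lambda)>0$.

3. At a fixed $x$, the jump times are almost surely distinct. In an interval of length $L$, the number of jumps of term $\lambda$ is within $1$ of $\mu_{x_Q}(\lambda)L/\beta$. Apply this to the interval spanned by the jumps to levels $1,\dots,M$. It follows that the jump selected by $I$ belongs to $\lambda$ with probability $\mu_{x_Q}(\lambda)\pm(|\mathcal A|+1)/M$.

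**Gluing.** Let $\chi_Q\in[0,1]$ be a smooth cutoff supported in the interior of $Q$. We take it equal to $1$ on a concentric cube of relative volume $1-\iota$, with $\|\nabla\chi_Q\|=\mathcal O_{\iota,d}(1/l)$. Set
$$\hat\Psi=\Psi+\sum_Q\chi_Q(A_Q-\Psi).$$
Since $\nabla\Psi$ is uniformly continuous on compact sets, property 1 gives $|A_Q-\Psi|=o(l)$ on $Q$, uniformly over these cubes. Choose $l$ so small that both $|A_Q-\Psi|$ and $|A_Q-\Psi|\,\|\nabla\chi_Q\|$ are at most $\iota$ on $Q$. Almost everywhere in $Q$, $\nabla\hat\Psi$ is then within $\iota$ of $(1-\chi_Q)\nabla\Psi+\chi_Q\nabla A_Q$.

Let $F$ be the convolution of $\hat\Psi$ with a smooth probability density supported in $\mathbb B(0,\varrho)$, where $\varrho\le\iota$. Then $F$ is smooth and $|F-\Psi|\le(1+G)\iota$. Moreover, $\nabla F(x)$ is within $\iota$ of
$$\operatorname{conv}\{g_\lambda:\mu_{x'}(\lambda)>0\text{ for some }x'\in\mathbb B(x,2\iota)\}.$$
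For small $\iota$, every realization of $F$ therefore satisfies Assumption 3.1, and no bad point is $(\delta,\epsilon)$-stationary for it.

**The oracle.** Give $x$ the label $\lambda$ if, throughout $\mathbb B(x,2\varrho)$, we have $\chi_Q=1$ and $A_Q$ is given by a single jump time of term $\lambda$. At such a point $\nabla F(x)=g_\lambda$, and the oracle samples from $P_\lambda$. At unlabeled points it returns $\nabla F(x)$. Assumption 3.2 holds.

We claim that, for small $\varrho$, each fixed $x\in\mathbb B(0,1/\iota)$ is unlabeled with probability at most $2\iota$. The cutoff condition fails with probability at most $\iota+\mathcal O(d\varrho/l)$. The selected jump lies in a window of length $2l^2$ that does not depend on $I$ or the $U_\lambda$. The jump sets of different terms are independent, uniformly shifted lattices, whose intensities sum to $1/\beta$. So the probability that some jump in this window is within $2G\varrho$ of a jump of another term is $\mathcal O(l^2G\varrho/\beta^2)$. If this does not happen, the selected jump stays the same throughout $\mathbb B(x,2\varrho)$. These bounds are uniform in $x$, which proves the claim.

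**Convergence.** Fix distinct points $x_1,\dots,x_k$. For small $\iota$ they lie in different cubes, so their labels are independent given the grid. By property 3, the claim above, and the continuity of $\mu_x$, the joint law of their labels converges to $\mu_{x_1}\otimes\dots\otimes\mu_{x_k}$.

Now fix the algorithm's random seed, together with one sample from each $P_\lambda$ for each round. As long as its queries are labeled, the algorithm follows a finite decision tree over labels, and this tree does not depend on $\iota$. The probability of each leaf converges to its probability in the ideal experiment.

By dominated convergence, for small $\iota$ the output on the random instance is bad with probability greater than $q$. The same then holds for some fixed realization of the instance. ∎

### B.2. Proof for Lemma 4.2

Fix a nondecreasing $C^1$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\ell\ge1$, let $R_\ell=2^\ell/\ell^2$ and $\chi_\ell(t)=\chi((t-4)/R_\ell)$. Let $\varphi_\ell$ be a $C^1$ function that vanishes on $(-\infty,1]$ and satisfies $0\le\varphi_\ell'\le1$, $\varphi_\ell'=1$ on $[2,R_\ell+6]$, and $\varphi_\ell'=0$ on $[R_\ell+7,\infty)$.

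Put $S_0=10$ and $S_\ell=2S_{\ell-1}+R_\ell+16$, so that $S_\ell\le28\cdot2^\ell$. Let $H_0=\varphi$, and define $H_\ell$ on $2^{\ell+1}-1$ coordinates by
$$\begin{aligned}H_\ell(y',t,y'')={}&(1-\chi_\ell(t))H_{\ell-1}(y')+\chi_\ell(t)\big(H_{\ell-1}(y'')+S_{\ell-1}\big)\\&+\chi(y'_{\rm last}-1)\varphi(t)+\varphi_\ell(t),\end{aligned}$$
where $y'_{\rm last}$ is the last coordinate of $y'$. By induction, $0\le H_\ell\le S_\ell$. We take $H=H_h$ and prove each property by induction on $\ell$.

**(i)** The difference $H_{\ell-1}(y'')+S_{\ell-1}-H_{\ell-1}(y')$ lies in $[0,2S_{\ell-1}]$. Hence all partial derivatives are nonnegative, and $\partial_tH_\ell=\mathcal O(\ell^2)$. The gradients of the two copies of $H_{\ell-1}$ enter through a convex combination, so
$$\sup\|\nabla H_\ell\|\le\sup\|\nabla H_{\ell-1}\|+\mathcal O(\ell^2).$$
Every univariate function used has zero derivative when its argument has absolute value at least $n+7$.

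**(ii)** For $H_0$, the claim holds because $\varphi'=1$ on $[-4,4]$. For $H_\ell$ there are four cases, and each statement below holds throughout the ball.

- If $t\ge R_\ell+5$, then $\chi_\ell=1$, and we apply the induction hypothesis to $y''$.
- If $3\le t<R_\ell+5$, then $\partial_tH_\ell\ge\varphi_\ell'=1$.
- If $t<3$ and $y'_{\rm last}>3$, then $\partial_tH_\ell\ge\varphi'=1$.
- If $t<3$ and $y'_{\rm last}\le3$, then $\chi_\ell=0$, and we apply the induction hypothesis to $y'$.

**(iii)** For $H_0$, take $\alpha_1=1$. The functions $\chi_\ell$, $\varphi_\ell$ and $\chi(\cdot-1)$ all vanish on $(-\infty,1]$. For the middle coordinate $t$, the decomposition therefore holds with $\alpha_j=\chi(y'_{\rm last}-1)$. For a coordinate of $y'$, the previous $\alpha_j$ is multiplied by $1-\chi_\ell(t)$. For a coordinate of $y''$, it is multiplied by $\chi_\ell(t)$.

It follows that $\alpha_j\in[0,1]$, and that $\alpha_j$ vanishes when the preceding coordinate is at most $1$. Finally, $\|\nabla\alpha_j\|=\mathcal O(1+\sum_\ell1/R_\ell)=\mathcal O(1)$. ∎
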